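# Sharp Variance Bounds for Finite-Window Estimators in Second-order SDEs with Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When only the position of a second-order stochastic differential equation (SDE) is observed, the Strang splitting estimators of Pilipovic, Samson and Ditlevsen estimate the diffusion matrix with asymptotic variance factor $9/4$. We determine how far this factor can be lowered by objective functions whose terms involve $m\ge3$ consecutive observations. We assume additive noise, a polynomially Lipschitz drift, uniformly bounded moments, and $Nh^2\to0$, where $N$ is the sample size and $h$ the step size. An estimator may inspect the signs of $o(N)$ adaptively chosen sums of arbitrary measurable functions of $m$ consecutive positions. For this class we prove a convolution theorem and a local minimax bound with an explicit, attained factor $c_m$. The first values are $c_3=9/4$, $c_4=107/53$ and $c_5=1459/729$, and $c_m$ decreases to $2$ without reaching it. Thus $9/4$ is optimal in the three-point class, and a fourth point removes more than 92% of the gap to $2$. The restriction to $o(N)$ signs is sharp, since $\epsilon N$ signs beat $c_m$ for every $\epsilon>0$. The proof reduces the problem to the communication complexity of estimating a correlation.

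## 1 Introduction

A particle driven by a force and by random kicks is described by

$$
dX_t=V_t\,dt,\qquad dV_t=F(X_t,V_t)\,dt+\Sigma\,dW_t, \tag{1}
$$

where the position $X_t$, the velocity $V_t$ and the Wiener process $W_t$ take values in $\mathbb R^d$. We study the estimation of $\Gamma=\Sigma\Sigma^\top$, parametrized by $\sigma=\operatorname{vech}\Gamma$, from the positions at times $t_k=kh$, $0\le k\le N$. At the true value $\sigma_0$, let

$$
\mathbf C_{ij}=\operatorname{tr}\big((\partial_{\sigma_i}\Gamma)\,\Gamma_0^{-1}(\partial_{\sigma_j}\Gamma)\,\Gamma_0^{-1}\big).
$$

An estimator $\hat\sigma_N$ has *variance factor* $c$ if $\sqrt N(\hat\sigma_N-\sigma_0)$ converges in law to $\mathcal N(0,c\,\mathbf C^{-1})$.

Pilipovic, Samson and Ditlevsen (2024) replace the velocity by a forward difference in two Strang splitting pseudo-likelihoods, one full and one rough. After correction, both give the factor $9/4$, although their factors differ when the velocity is observed. Both objective functions are sums of functions of three consecutive positions. We ask whether another splitting, another correction, or an unrelated objective function of this form could do better, and what longer windows would gain.

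### Literature review

Corrected finite-difference contrasts were developed by Gloter (2006) for integrated diffusions and by Samson and Thieullen (2012) for more general hypoelliptic systems. They have the same variance inflation as the Strang estimators. The factor $9/4$ also appears for kinetic particle systems (Amorino and Pilipauskaitė, 2024). These works analyze particular estimators.

Gloter and Gobet (2008) proved local asymptotic mixed normality for scalar integrated diffusions on a fixed time interval. Fukasawa and Ogihara (2020) treated the multivariate case. In our normalization, their lower bound over all estimators is $2$. It does not say whether a finite-window method can reach $2$, or whether $9/4$ is optimal in any sense.

Porat and Friedlander (1986) bounded the accuracy of Gaussian ARMA estimators built from finitely many sample covariances. Istas and Lang (1997) studied quadratic variations with general filters. Azaïs et al. (2020) asked which filter is best and found numerically that combining filters comes closer to the Cramér–Rao bound. Our attaining estimators are of this classical type. The new point is the lower bound, which needs no quadratic form, smoothness, stationarity or integrability of the window functions.

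Chakrabarti and Regev (2012) proved the linear communication bound for the Gap-Hamming problem. Hadar et al. (2019) showed that $K$ exchanged bits carry Fisher information $O(K)$ about a correlation. Our Lemma 4.5 is a version of their bound for comparison queries, with a direct proof.

### Approach

We describe an estimator by the questions it asks about window sums. Two positions at least $m$ steps apart never share a window. We can therefore assign many such positions to two parties so that each question compares a number known to one party with a number known to the other. Then $o(N)$ questions reveal asymptotically nothing about the correlation between the two groups. A Fourier argument identifies exactly how much of the score is lost.

### Main results

Under assumptions (A1)–(A3) below, and for fixed $m\ge3$:

1. We prove convolution and local minimax bounds with an explicit factor $c_m>2$ for estimators based on $o(N)$ adaptive sign queries to $m$-point sums. The bounds hold even when the drift is known.
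2. We attain $c_m$ with a closed-form estimator that does not use the drift. Since $c_3=9/4$, the variance of the Strang diffusion estimators is optimal for their window length.
3. We show that $\epsilon N$ queries beat $c_m$, however small $\epsilon>0$ is.

### Outline

Section 2 gives the assumptions and defines the estimators. Section 3 states the theorems, and Section 4 collects the technical results. Sections 5 and 6 contain a discussion and a conclusion. The proofs are in the Appendix.

### Notation

We write $Y=(X,V)$ and abbreviate $X_{t_k},V_{t_k},Y_{t_k}$ to $X_k,V_k,Y_k$. For a $2\pi$-periodic function, $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}g(\omega)\,d\omega$. A star denotes the conjugate transpose, and $\preceq$ is the semidefinite order. Constants $C$ may change from line to line.

## 2 Problem setup

The parameter set $\Theta\ni\sigma_0$ is open, and its closure corresponds to a compact set of positive definite matrices. We take $\Sigma=\Gamma^{1/2}$. The drift $F$ and the initial state $Y_0=y_0$ are fixed, and $\mathbb P_\sigma$ denotes the law of (1).

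### 2.1 Assumptions

- **(A1)** For some $C,\chi\ge0$ and all $y,y'$, we have $|F(y)-F(y')|\le C(1+|y|+|y'|)^\chi|y-y'|$.
- **(A2)** The solution does not explode, and $\sup_{\sigma\in\Theta}\sup_N\sup_{t\le Nh}\mathbb E_\sigma|Y_t|^r<\infty$ for every $r\ge1$.
- **(A3)** The step size $h=h_N$ satisfies $Nh^2\to0$.

Assumption (A3) is the condition used by Pilipovic et al. (2024) for asymptotic normality. We need neither ergodicity nor $Nh\to\infty$, but we require the moment bounds to be uniform over the observation period.

### 2.2 Example: The Kramers oscillator

Let $d=1$, $F(x,v)=-\gamma v-\mathcal U'(x)$ and $\mathcal U(x)=bx^4/4-ax^2/2$, with $a,b,\gamma>0$. Then (A1) holds. The function

$$
\mathcal V=1+\mathcal U(x)-\min\mathcal U+\tfrac12v^2+\tfrac\gamma2xv+\tfrac{\gamma^2}4x^2
$$

is comparable to $1+v^2+x^4$. The generator $\mathcal L$ satisfies $\mathcal L\mathcal V=-\frac\gamma2(v^2+x\,\mathcal U'(x))+\frac12\Gamma$, and $(\partial_v\mathcal V)^2\le C\mathcal V$. Hence $\mathcal L\mathcal V^r\le-C_r^{-1}\mathcal V^r+C_r$ uniformly on $\Theta$, which gives (A2).

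### 2.3 Finite-window estimators

Fix $m\ge3$. An *$m$-point sum* is a statistic

$$
G=\sum_{k=0}^{N-m+1}g_k(X_k,\dots,X_{k+m-1}),
$$

where the $g_k$ are arbitrary real Borel functions.

**Definition 2.1.** A *procedure with $K$ queries* first draws a random seed, which is independent of the path and whose law does not depend on $\sigma$. It then asks $K$ questions "is $G>0$?". Each $G$ is an $m$-point sum chosen measurably from the seed and the earlier answers. The *transcript* $\Pi$ consists of the seed and the answers.

A statistic $\tilde\sigma_N$ of the positions and the seed is an *$m$-point estimator at $\sigma_0$* if

$$
\tilde\sigma_N=\psi_N(\Pi_N)+o_{\mathbb P_{\sigma_0}}(N^{-1/2})
$$

for some measurable maps $\psi_N$ and procedures with $K_N=o(N)$ queries. The maps and procedures may depend on $F$ and $\sigma_0$.

Bisection locates an $m$-point sum in $[-N^r,N^r]$ to accuracy $N^{-r}$ with $O(\log N)$ queries. The class therefore contains:

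1. Every estimator with $\sqrt N(\tilde\sigma_N-\sigma_0)=G_N+o_{\mathbb P_{\sigma_0}}(1)$, where $G_N$ is a tight vector of $m$-point sums.
2. The minimizer of any $m$-point objective function over $o(N)$ candidate values.
3. The output of any algorithm that reads the data through $o(N/\log N)$ evaluations of such objective functions or their derivatives, at polynomial range and accuracy.

**Remark 1.** In the asymptotic normality proof of Pilipovic et al. (2024), the normalized error is a constant matrix times the normalized gradient at the true parameter, up to $o_{\mathbb P}(1)$. This gradient is a vector of three-point sums. Under their assumptions, both of their partial-observation estimators of $\sigma$ are thus three-point estimators. Their optimizer, resilient backpropagation, is itself a query procedure, since it uses only the signs of partial derivatives.

**Remark 2.** Some restriction on access to the sums is unavoidable. By interleaving digits, the exact value of a single one-point sum can encode the whole sample.

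### 2.4 The constants and the attaining estimators

Let $T_j$ be the value at $2$ of the $j$-th Chebyshev polynomial, so $T_1,T_2,T_3,\dots=2,7,26,\dots$. Define

$$
b_m=\sum_{j=1}^{m-2}T_j^2,\qquad c_m=2+\frac1{b_m}. \tag{2}
$$

| $m$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $c_m$ | $2+\frac14$ | $2+\frac1{53}$ | $2+\frac1{729}$ | $2+\frac1{10138}$ |

The gap $c_m-2$ is of exact order $(2-\sqrt3)^{2m}$.

Put $f(\omega)=(2+\cos\omega)/3$, and define $q=q^{(m)}$ by

$$
q(\omega)f(\omega)=1-\frac1{b_m}\sum_{j=1}^{m-2}(-1)^jT_j\cos j\omega. \tag{3}
$$

As a polynomial in $\cos\omega$, the right side vanishes at $-2$, so it is divisible by $f$. Hence $q(\omega)=\sum_{|j|\le m-3}q_je^{\mathrm ij\omega}$ with real $q_j=q_{-j}$. Set

$$
Z_k=\frac{X_{k+1}-2X_k+X_{k-1}}{h^{3/2}},\qquad
\hat\Gamma^{(m)}_N=\frac1N\sum_{k,l=1}^{N-1}q_{k-l}Z_kZ_l^\top,\qquad
\hat\sigma^{(m)}_N=\operatorname{vech}\hat\Gamma_N^{(m)}. \tag{4}
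$$

For $m=3$, the only weight is $q_0=3/2$. For $m=4$, the weights are $q_0=90/53$ and $q_{\pm1}=-21/53$.

## 3 Main results

We begin with the upper bound.

**Theorem 3.1 (Attainment).** Assume (A1)–(A3). Then $\hat\sigma_N^{(m)}$ is an $m$-point estimator at $\sigma_0$. For every sequence $\sigma_N\to\sigma_0$, under $\mathbb P_{\sigma_N}$,

$$
\sqrt N(\hat\sigma_N^{(m)}-\sigma_N)\xrightarrow{d}\mathcal N(0,c_m\mathbf C^{-1}).
$$

The central result says that, once this estimator is known, $o(N)$ further queries add no information asymptotically. Write $\sigma_{N,w}=\sigma_0+w/\sqrt N$, and let $\mathbb P_{N,w}$ be the corresponding law of the path and the seed.

**Theorem 3.2 (Local asymptotic normality of the transcript).** Assume (A1)–(A3), and take any sequence of procedures with $o(N)$ queries to $m$-point sums. One can append $O(\log N)$ queries so that the enlarged transcript $\Pi_N^+$ satisfies, under $\mathbb P_{N,0}$ and for every $w$,

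$$
\log\frac{d\mathbb P_{N,w}}{d\mathbb P_{N,0}}\bigg|_{\Pi_N^+}
=w^\top\Delta_N-\frac{w^\top\mathbf Cw}{2c_m}+o_{\mathbb P}(1).
$$

Here $\Delta_N$ is a function of $\Pi_N^+$, and

$$
\Delta_N=c_m^{-1}\mathbf C\sqrt N(\hat\sigma_N^{(m)}-\sigma_0)+o_{\mathbb P}(1)\xrightarrow{d}\mathcal N(0,\mathbf C/c_m).
$$

An estimator is *regular* if $\sqrt N(\tilde\sigma_N-\sigma_{N,w})$ has a limit law under $\mathbb P_{N,w}$ that does not depend on $w$. A loss $\ell\ge0$ is *bowl-shaped* if its sublevel sets are convex and symmetric about zero.

**Corollary 3.3 (Lower bound).** Assume (A1)–(A3), and let $\tilde\sigma_N$ be an $m$-point estimator at $\sigma_0$.

(i) If $\tilde\sigma_N$ is regular, its limit law is $\mathcal N(0,c_m\mathbf C^{-1})*\mu$ for some probability measure $\mu$.

(ii) For every bounded, uniformly continuous, bowl-shaped loss $\ell$, whether or not $\tilde\sigma_N$ is regular,

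$$
\sup_{\mathcal W\text{ finite}}\ \liminf_{N\to\infty}\ \max_{w\in\mathcal W}\ \mathbb E_{N,w}\,\ell\big(\sqrt N(\tilde\sigma_N-\sigma_{N,w})\big)\ \ge\int\ell\,d\mathcal N(0,c_m\mathbf C^{-1}).
$$

By Theorem 3.1, both bounds are attained. The last theorem shows that the query budget cannot be enlarged.

**Theorem 3.4 (Sharpness of the budget).** Assume (A1)–(A3).

(i) For every $\epsilon>0$, there are a constant $c<c_m$ and an estimator $\tilde\sigma_N$, computed from at most $\epsilon N$ queries to $m$-point sums, with the following property. For every $\sigma_N\to\sigma_0$, under $\mathbb P_{\sigma_N}$,

$$
\sqrt N(\tilde\sigma_N-\sigma_N)\xrightarrow{d}\mathcal N(0,\mathbf V),\qquad \mathbf V\preceq c\,\mathbf C^{-1},
$$

where $\mathbf V$ does not depend on the sequence.

(ii) For every $c>2$, the same conclusion holds for an estimator computed from $O(N)$ queries to three-point sums.

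## 4 Technical results

Assumptions (A1)–(A3) hold throughout this section and the Appendix, and $N$ is large.

### 4.1 Freezing the drift

Let $L=\lfloor(Nh^2)^{-1/2}\rfloor$. Then $L\to\infty$, $Lh\to0$ and $LNh^2\to0$. Put $\bar t=Lh\lfloor t/(Lh)\rfloor$. Let $\mathbb Q_\sigma$ be the law on $[0,Nh]$ of (1) with $F(Y_t)$ replaced by $F(Y_{\bar t})$. The value of $F(Y_{\bar t})$ on $[t_{k-1},t_k)$ is denoted by $F_k$.

**Lemma 4.1.** Uniformly in $\sigma\in\Theta$, the total variation distance between $\mathbb P_\sigma$ and $\mathbb Q_\sigma$ on $[0,Nh]$ tends to zero. Under either law, and along any sequence of parameters,

$$
\sum_{k=1}^N|F_k|^2=O_{\mathbb P}(N),\qquad\sum_{k=1}^{N-1}|F_{k+1}-F_k|^2=O_{\mathbb P}(Nh). \tag{5}
$$

### 4.2 Gaussian coordinates

Define $\varepsilon_k=(\eta_k,\zeta_k)$ by

$$
\eta_k=\Sigma^{-1}\frac{V_k-V_{k-1}-hF_k}{\sqrt h},\qquad
\zeta_k=\sqrt{12}\,\Sigma^{-1}\frac{X_k-X_{k-1}-\frac h2(V_k+V_{k-1})}{h^{3/2}}. \tag{6}
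$$

We use three linear combinations:

$$
U_k=\frac{\eta_k+\eta_{k+1}}2+\frac{\zeta_{k+1}-\zeta_k}{\sqrt{12}},\qquad
D^x_k=\frac{\zeta_k-\zeta_{k+1}}{\sqrt2},\qquad
D^v_k=\frac{\eta_k-\eta_{k+1}-\sqrt3(\zeta_k+\zeta_{k+1})}{\sqrt8}.
$$

**Lemma 4.2.** The map $(Y_k)_{k=1}^N\mapsto(\varepsilon_k)_{k=1}^N$ is a bijection. Under $\mathbb Q_\sigma$, all $\eta_k,\zeta_k$ are independent $\mathcal N(0,I_d)$ vectors, and

$$
Z_k=\Sigma U_k+\tfrac12\sqrt h\,(F_k+F_{k+1}). \tag{7}
$$

Let $1\le k<N$, with $k$ not a multiple of $L$. If $D_k^x$ is varied while the linear coordinates of $\varepsilon$ orthogonal to it are fixed, then $X_k$ changes affinely and all other sampled positions and velocities stay fixed. The same holds with $D^v_k$ and $V_k$ in place of $D_k^x$ and $X_k$.

### 4.3 Quadratic forms

Extend $(\varepsilon_k)$ to an i.i.d. sequence indexed by $\mathbb Z$, independent of the seed. A *filter* is a finite sum $A_k=\sum_j(a_j\eta_{k+j}+a_j'\zeta_{k+j})$ with real scalar coefficients. Put $\hat A=\sum_j(a_j,a_j')^\top z^j$, where $z=e^{\mathrm i\omega}$.

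Fix a symmetric $d\times d$ matrix $u$. For two filters, define

$$
[A,B]_N=\frac1{\sqrt N}\sum_{k=1}^N\big(A_k^\top uB_k-\mathbb E\,A_k^\top uB_k\big).
$$

The *symbol* of this statistic is $\frac12(\hat A\hat B^*+\hat B\hat A^*)$. A *form* is a finite linear combination of such statistics, and its symbol is defined by linearity.

Symbols lie in the real Hilbert space $\mathcal H$ of square-integrable Hermitian $2\times2$ matrix functions with $M(-\omega)=\overline{M(\omega)}$. The inner product is $(M,M')=\langle\operatorname{tr}MM'\rangle$.

**Lemma 4.3.** Any finite family of forms is jointly asymptotically normal. The covariance of two forms with symbols $M,M'$ converges to $2\operatorname{tr}(u^2)\,(M,M')$.

Let $\mathcal I\subset\mathcal H$ be the closed span of the symbols of

$$
[D^v,B]_N\quad(B\text{ any filter}),\qquad [D^x,D^x_{\cdot+j}]_N\quad(j\ge m). \tag{8}
$$

The next lemma is the source of the constant $c_m$.

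**Lemma 4.4.** Let $p=2q/c_m$. Then $I_2-p\,\hat U\hat U^*$ belongs to $\mathcal I$ and is orthogonal to $p\,\hat U\hat U^*$.

### 4.4 What the queries do not reveal

**Lemma 4.5.** Let $A,B$ be independent standard Gaussian vectors in $\mathbb R^n$. Let $\Pi$ list the answers to $K$ questions "is $a(A)>b(B)$?", where the real Borel functions $a,b$ may depend on the earlier answers. Then

$$
\mathbb E\big[\mathbb E(A^\top B\mid\Pi)^2\big]\le6K.
$$

**Proposition 4.6.** Let $\Pi_N$ be the transcript of a procedure with $o(N)$ queries to $m$-point sums. Let $R_N$ be a form with symbol in $\mathcal I$ and limiting variance $v$. Under $\mathbb Q_{\sigma_0}$, for every real $t$,

$$
\mathbb E\big(e^{\mathrm itR_N}\mid\Pi_N\big)\to e^{-vt^2/2}\quad\text{in }L^1.
$$

## 5 Discussion

Under (A1)–(A3), a better numerical scheme cannot lower the factor $9/4$ while the estimator remains a regular three-point estimator. It may still reduce finite-sample bias, which our results do not address.

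A longer window helps only with suitable weights. The proof of Theorem 3.1 gives the factor $2\langle(qf)^2\rangle$ for any real even trigonometric polynomial $q$ with $\langle qf\rangle=1$. The quadratic variation of central-difference velocities uses four points and has $q\propto1+\cos\omega$, so its factor is $87/25$. This agrees with the advice of Pilipovic et al. (2024) to avoid central differences. The same four points give $107/53$ with the negative weights $q_{\pm1}$ in (4).

The bound concerns window methods only. A likelihood computed by filtering has unbounded memory and need not satisfy Definition 2.1. We have not treated state-dependent noise or designs with $Nh^2\not\to0$. Both would require a replacement for Lemma 4.1.

## 6 Conclusion

For second-order SDEs with additive noise satisfying (A1)–(A3), the optimal variance factor of $m$-point estimators is exactly $c_m$. The factor $9/4$ shared by the two Strang estimators is the optimal value for $m=3$. A procedure that reads the data through $m$-point sums can improve on $c_m$, in the local minimax sense, with a linear number of queries but not with a sublinear number.

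## Appendix

### A.1 Proofs of the results in Section 4

**Proof of Lemma 4.1.** Let $s,t\le Nh$ with $|t-s|\le1$. Assumptions (A1) and (A2) give $\mathbb E_\sigma|Y_t-Y_s|^4\le C|t-s|^2$. By the Cauchy–Schwarz inequality,

$$
\mathbb E_\sigma|F(Y_t)-F(Y_s)|^2\le C|t-s|. \tag{9}
$$

Under $\mathbb P_\sigma$, put $\beta_t=\Sigma^{-1}(F(Y_t)-F(Y_{\bar t}))$ and $\tilde W_t=W_t+\int_0^t\beta_s\,ds$. The path $Y$ solves the frozen equation driven by $\tilde W$. That equation is an explicit recursion over blocks. Thus $Y$ is a measurable function of $\tilde W$, and the same function sends Wiener measure to $\mathbb Q_\sigma$.

A Wiener process plus an adapted drift $\beta$ has relative entropy at most $\frac12\mathbb E\int|\beta_t|^2dt$ with respect to Wiener measure (Lehec, 2013, Proposition 1). Hence

$$
\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb Q_\sigma)\le C\,Nh\cdot Lh\to0,
$$

and Pinsker's inequality proves the first claim.

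Under $\mathbb P_\sigma$, the first bound in (5) follows from (A1) and (A2). The second sum has at most $N/L$ nonzero terms, each with mean at most $CLh$ by (9). Both bounds pass to $\mathbb Q_\sigma$ by total variation. ∎

**Proof of Lemma 4.2.** Equations (6) can be solved recursively for $V_k$ and then $X_k$, so the map is a bijection. Integration by parts gives

$$
X_k-X_{k-1}-\tfrac h2(V_k+V_{k-1})=\int_{t_{k-1}}^{t_k}\big(t_{k-1}+\tfrac h2-t\big)\,dV_t .
$$

The integrand has integral zero and squared $L^2$ norm $h^3/12$. The frozen drift therefore cancels, and $\eta_k,\zeta_k$ are Wiener integrals of orthonormal functions. Subtracting (6) for $\zeta_k$ from (6) for $\zeta_{k+1}$, and expressing $V_{k+1}-V_{k-1}$ through $\eta_k,\eta_{k+1}$, gives (7).

If $L$ does not divide $k$, no $F_l$ depends on $Y_k$. Adding $h^{3/2}\Sigma x/\sqrt{12}$ to $X_k$ then adds $(x,-x)$ to $(\zeta_k,\zeta_{k+1})$ and changes no other coordinate of $\varepsilon$. Adding $\sqrt h\,\Sigma x$ to $V_k$ adds $(x,-x,-\sqrt3x,-\sqrt3x)$ to $(\eta_k,\eta_{k+1},\zeta_k,\zeta_{k+1})$ and changes no other coordinate. These are the directions that define $D_k^x$ and $D_k^v$. ∎

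**Proof of Lemma 4.3.** The summands are stationary, have finite range of dependence and have all moments, so the central limit theorem applies. For two filters, $\mathbb E[A_0A_j'^\top]=r_{AA'}(j)I_d$ with $r_{AA'}(j)=\langle\hat A^*\hat A'z^j\rangle$. By Isserlis' formula, the covariance of $[A,B]_N$ and $[A',B']_N$ converges to

$$
\operatorname{tr}(u^2)\sum_j\big(r_{AA'}(j)\,r_{BB'}(j)+r_{AB'}(j)\,r_{BA'}(j)\big).
$$

By Parseval's identity, the sum equals $2(M,M')$. ∎

**Proof of Lemma 4.4.** The three filters satisfy

$$
\hat U=\Big(\frac{1+z}2,\frac{z-1}{\sqrt{12}}\Big)^\top,\qquad
\hat D^x=\Big(0,\frac{1-z}{\sqrt2}\Big)^\top,\qquad
\hat D^v=\frac{\big(1-z,\,-\sqrt3(1+z)\big)^\top}{\sqrt8}.
$$

Consequently,

$$
|\hat U|^2=f,\qquad|\hat D^v|^2=\tfrac32f,\qquad\hat U^*\hat D^v=0,\qquad|\hat U^*\hat D^x|^2=\tfrac16(1-\cos\omega)^2. \tag{10}
$$

By (2) and (3), $1-pf=\kappa/(1+2b_m)$, where

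$$
\kappa(\omega)=1+2\sum_{j=1}^{m-2}(-1)^jT_j\cos j\omega .
$$

For every polynomial $P$ of degree at most $m-2$, we have $\langle P(\cos\omega)\,\kappa\rangle=P(-2)$, as one checks on the Chebyshev basis. Since $f$, as a polynomial in $\cos\omega$, vanishes at $-2$,

$$
\langle gf(1-pf)\rangle=0\quad\text{for every polynomial }g\text{ in }\cos\omega\text{ of degree at most }m-3. \tag{11}
$$

Taking $g=p$ proves the orthogonality claim.

Now let $M\in\mathcal H$ be orthogonal to $\mathcal I$. The first family in (8) gives $\operatorname{Re}\langle\hat B^*M\hat D^v\rangle=0$ for every filter $B$. The Fourier coefficients of $M\hat D^v$ are real, so they all vanish, and $M\hat D^v=0$ almost everywhere. By (10), $\hat U$ and $\hat D^v$ form an orthogonal basis of $\mathbb C^2$. Since $M$ is Hermitian, $M=g\,\hat U\hat U^*$, where $g=\operatorname{tr}M/f$ is real, even and square-integrable.

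The second family in (8) has symbols $\cos(j\omega)\hat D^x(\hat D^x)^*$. It gives

$$
\big\langle g\,(1-\cos\omega)^2\cos j\omega\big\rangle=0\qquad(j\ge m).
$$

Thus $g\,(1-\cos\omega)^2=P(\cos\omega)$ for a polynomial $P$ of degree at most $m-1$. Square integrability of $g$ near $\omega=0$ forces $P(1)=P'(1)=0$. So $g$ is a polynomial in $\cos\omega$ of degree at most $m-3$, and (11) yields

$$
(M,\ I_2-p\,\hat U\hat U^*)=\langle gf(1-pf)\rangle=0.
$$

Hence $I_2-p\,\hat U\hat U^*\in\mathcal I^{\perp\perp}=\mathcal I$. ∎

**Proof of Lemma 4.5.** *Step 1: refinement to product sets.* This step uses the folklore fact that two independent numbers can be compared with a bounded expected number of bits.

Let $\upsilon_1,\dots,\upsilon_K$ be independent uniform variables on $(0,1)$, independent of $(A,B)$. Starting from a constant $\Xi_0$, we construct discrete variables $\Xi_r$ such that, up to null sets:

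- $\Xi_r$ determines the first $r$ answers;
- each event $\{\Xi_r=x\}$ is a product set in $(A,\upsilon_1,\dots,\upsilon_r)$ and $B$;
- the Shannon entropy satisfies $H(\Xi_r)\le4r\log2$.

Condition on a value of $\Xi_{r-1}$. The next question is then fixed, and $A$, $B$, $\upsilon_r$ are independent. Let $\Phi$ be the conditional distribution function of $\alpha=a(A)$, and put

$$
\xi=\Phi(\alpha-)+\upsilon_r\big(\Phi(\alpha)-\Phi(\alpha-)\big),\qquad\xi'=\Phi(b(B)).
$$

Then $\xi$ is uniform and independent of $\xi'$. Almost surely, $a(A)>b(B)$ if and only if $\xi>\xi'$.

Fix a convention for binary expansions, and let $\tau$ be the first digit at which $\xi$ and $\xi'$ differ. Then $\mathbb P(\tau=j)=2^{-j}$. Form $\Xi_r$ by appending to $\Xi_{r-1}$ the word of the first $\tau$ digits of $\xi$. Its last digit gives the answer. A given word occurs exactly when $\xi$ begins with it and $\xi'$ begins with the same word with the last digit flipped, which is a product condition. The conditional entropy of the word is at most $H(\tau)+\mathbb E\tau\,\log2=4\log2$. This completes the induction.

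*Step 2: variance on a product set.* Write $\Xi=\Xi_K$, and fix a value $x$ of probability $\pi_x>0$. Given $\Xi=x$, the vectors $A$ and $B$ are independent. Denote their conditional covariance matrices by $C_A$ and $C_B$.

Their joint conditional density is at most $\pi_x^{-1}$ times the standard Gaussian density. Their joint differential entropy is therefore at least

$$
\log\pi_x+n\log(2\pi)+\tfrac12\mathbb E(|A|^2+|B|^2\mid\Xi=x).
$$

It is at most $n\log(2\pi e)+\frac12\log\det(C_AC_B)$, because Gaussian laws maximize entropy at a given covariance. Apply $\lambda\ge1+\log\lambda$ to the positive eigenvalues of $C_AC_B$ to obtain

$$
\begin{aligned}
\operatorname{Var}(A^\top B\mid\Xi=x)&\ge\mathbb E(A^\top C_BA\mid\Xi=x)\ge\operatorname{tr}(C_AC_B)\ge n+\log\det(C_AC_B)\\
&\ge2\log\pi_x+\mathbb E(|A|^2+|B|^2\mid\Xi=x)-n.
\end{aligned}
$$

Averaging over $x$ gives $\mathbb E\operatorname{Var}(A^\top B\mid\Xi)\ge n-2H(\Xi)$. Since $A^\top B$ is centered with variance $n$,

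$$
\mathbb E\big[\mathbb E(A^\top B\mid\Xi)^2\big]\le2H(\Xi)\le8K\log2\le6K.
$$

As $\Pi$ is a function of $\Xi$, Jensen's inequality finishes the proof. ∎

**Proof of Proposition 4.6.** By Lemma 4.3, forms with close symbols are asymptotically close in $L^2$. We may therefore assume that $R_N$ is a finite linear combination of the forms (8). Write $R_N=N^{-1/2}\sum_{k=1}^N\rho_k$. Choose $l_0$ so that every filter occurring in $\rho_k$ involves only $\varepsilon_l$ with $|l-k|\le l_0$.

Fix an integer $J$, and divide $\{1,\dots,N\}$ into intervals $I_1,\dots,I_J$ of length $N/J+O(1)$. Let $I_s'$ consist of those $k$ for which $\{k-l_0,\dots,k+l_0\}$ lies in $I_s$ and contains no multiple of $L$. Put

$$
R_{N,s}=N^{-1/2}\sum_{k\in I_s'}\rho_k,\qquad\bar R=\sum_{s=1}^JR_{N,s}.
$$

Only $o(N)$ indices have been dropped, so $\mathbb E|R_N-\bar R|^2\to0$. The variables $R_{N,s}$ are independent. Finite range of dependence gives $\mathbb ER_{N,s}^2\to v/J$ and $\mathbb ER_{N,s}^4\le C/J^2$ for large $N$, with $C$ independent of $J$. Hence

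$$
\limsup_{N\to\infty}\Big(\mathbb E\Big|\sum_sR_{N,s}^2-v\Big|+\sum_s\mathbb E|R_{N,s}|^3\Big)\le CJ^{-1/2}. \tag{12}
$$

*Step 1: conditional means.* Let $\mathcal O_s$ be the $\sigma$-field generated by $\Pi_N$ and $(\varepsilon_l)_{l\notin I_s}$. We claim that

$$
\|\mathbb E(R_{N,s}\mid\mathcal O_s)\|_{L^2}\le C\sqrt{K_N/N}\to0. \tag{13}
$$

First consider a term $(D_k^v)^\top uB_k$ with $k\in I_s'$. Let $\mathcal G$ be generated by the seed and the Gaussian coordinates orthogonal to $D_k^v$. By Lemma 4.2, all sampled positions are $\mathcal G$-measurable, so $\mathcal O_s\subset\mathcal G$. Write $B_k=bD_k^v+B'$, where $b$ is a constant and $B'$ is $\mathcal G$-measurable. Since $D_k^v$ is standard Gaussian and independent of $\mathcal G$, the conditional mean of the term is the constant $b\operatorname{tr}u$. After centering, it contributes zero to (13).

Next consider $\sum_{k\in I_s'}(D_k^x)^\top uD_{k+j}^x$ with $j\ge m$. Split it according to the residue of $k$ modulo $2j$ and the entry $(\alpha,\alpha')$ of $u$. This gives $2jd^2$ pieces $u_{\alpha\alpha'}A^\top B$, where

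$$
A=\big((D_k^x)_\alpha\big)_k,\qquad B=\big((D_{k+j}^x)_{\alpha'}\big)_k,
$$

and $k$ runs over one residue class in $I_s'$. Any two of the indices $k$, $k+j$ that occur in a piece differ by at least $j\ge m$. In particular, $A$ and $B$ are independent standard Gaussian vectors.

Condition on the seed and on all Gaussian coordinates orthogonal to $(A,B)$. This fixes $(\varepsilon_l)_{l\notin I_s}$ and leaves the law of $(A,B)$ unchanged. By Lemma 4.2, the positions $X_k$ of the piece are functions of $A$, the positions $X_{k+j}$ are functions of $B$, and all other positions are fixed. A window of $m$ consecutive indices contains at most one of the varying positions. So every $m$-point sum has the form $a(A)-b(B)$.

Lemma 4.5 and Jensen's inequality now give $\|\mathbb E(A^\top B\mid\mathcal O_s)\|_{L^2}\le\sqrt{6K_N}$. Summing the finitely many pieces proves (13).

*Step 2: characteristic functions.* We use the Stein–Tikhomirov differential equation method. Let $\psi$ be a complex function of $\Pi_N$ with $|\psi|\le1$, and set $\phi(t)=\mathbb E[\psi e^{\mathrm it\bar R}]$. We have $\phi'(t)=\mathrm i\sum_s\mathbb E[\psi R_{N,s}e^{\mathrm it\bar R}]$ and

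$$
\big|e^{\mathrm it\bar R}-e^{\mathrm it(\bar R-R_{N,s})}-\mathrm itR_{N,s}e^{\mathrm it\bar R}\big|\le\tfrac12t^2R_{N,s}^2 .
$$

Since $\psi e^{\mathrm it(\bar R-R_{N,s})}$ is $\mathcal O_s$-measurable,

$$
|\phi'(t)+tv\phi(t)|\le\sum_s\mathbb E\big|\mathbb E(R_{N,s}\mid\mathcal O_s)\big|+|t|\,\mathbb E\Big|\sum_sR_{N,s}^2-v\Big|+\frac{t^2}2\sum_s\mathbb E|R_{N,s}|^3 .
$$

Integrate the derivative of $e^{vt^2/2}\phi(t)$, and use (12), (13) and $R_N-\bar R\to0$ in $L^2$. This yields

$$
\limsup_{N\to\infty}\ \sup_{|\psi|\le1}\big|\mathbb E[\psi e^{\mathrm itR_N}]-e^{-vt^2/2}\,\mathbb E\psi\big|\le C_tJ^{-1/2}.
$$

The supremum is the $L^1$ distance in the statement. Letting $J\to\infty$ completes the proof. ∎

### A.2 Proofs of the results in Section 3

For a vector $w$, let $\Gamma[w]$ be the symmetric matrix with half-vectorization $w$, and put $u_w=\Sigma_0^{-1}\Gamma[w]\Sigma_0^{-1}$. Then

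$$
w^\top\mathbf Cw'=\operatorname{tr}(u_wu_{w'}). \tag{14}
$$

**Proof of Theorem 3.1.** By Lemma 4.1, we may work under $\mathbb Q_{\sigma_N}$. Insert (7) into $\sqrt N\,\hat\Gamma_N^{(m)}$. By (5), the terms quadratic in the drift are $O_{\mathbb P}(h\sqrt N)=o_{\mathbb P}(1)$.

Up to transposition and bounded matrix factors, the cross terms are a bounded number of sums

$$
\sqrt{h/N}\sum_kF_{k+j}\,\xi_k^\top,
$$

where $j$ is fixed, $\xi$ is $\eta$ or $\zeta$, and $k$ runs over an interval. By (5) and the Cauchy–Schwarz inequality, replacing $F_{k+j}$ by $F_k$ changes such a sum by

$$
\sqrt{h/N}\;O_{\mathbb P}(\sqrt{Nh})\;O_{\mathbb P}(\sqrt N)=O_{\mathbb P}(h\sqrt N).
$$

Since $F_k$ is known at time $t_{k-1}$, the resulting sum is a martingale transform. Its predictable quadratic variation is $O_{\mathbb P}(h)$, so it is $o_{\mathbb P}(1)$ by Lenglart's inequality.

The sequence $U_k$ satisfies $\sum_jq_j\mathbb E[U_kU_{k+j}^\top]=\langle qf\rangle I_d=I_d$, by (3) and (10). Therefore, for every symmetric $u$,

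$$
\sqrt N\operatorname{tr}\big(u\,\Sigma_N^{-1}(\hat\Gamma_N^{(m)}-\Gamma_N)\Sigma_N^{-1}\big)=\sum_jq_j\,[U,U_{\cdot+j}]_N+o_{\mathbb P}(1). \tag{15}
$$

The form on the right has symbol $q\,\hat U\hat U^*$. By Lemma 4.3 and (3), it is asymptotically normal with variance

$$
2\operatorname{tr}(u^2)\langle(qf)^2\rangle=2\operatorname{tr}(u^2)\Big(1+\frac1{2b_m}\Big)=c_m\operatorname{tr}(u^2).
$$

The stated limit follows from (14), $\Sigma_N\to\Sigma_0$ and the Cramér–Wold device. Each product $Z_kZ_l^\top$ with $|k-l|\le m-3$ involves at most $m$ consecutive positions. Hence $\hat\sigma_N^{(m)}$ is an $m$-point estimator, by item 1 of Section 2.3. ∎

**Proof of Theorem 3.2.** Append $O(\log N)$ bisection queries that determine each coordinate of $\hat\sigma_N^{(m)}$, clipped to $[-N,N]$, to accuracy $1/N$. Call the result $\check\sigma_N$, and define $\Delta_N=c_m^{-1}\mathbf C\sqrt N(\check\sigma_N-\sigma_0)$. The assertions about $\Delta_N$ follow from Theorem 3.1.

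Fix $w$ and put $u=u_w$. Let $\mathbb Q_{N,w}$ be the frozen counterpart of $\mathbb P_{N,w}$, and compute (6) with $\Sigma_0$. Under $\mathbb Q_{N,w}$, the $2N$ vectors $\eta_k,\zeta_k$ are independent $\mathcal N(0,I_d+u/\sqrt N)$.

Let $\Lambda_N^{\rm c}$ be the likelihood ratio of $\mathbb Q_{N,w}$ to $\mathbb Q_{N,0}$ for the seed and $(Y_k)_{k\le N}$. A Taylor expansion of the Gaussian density gives, under $\mathbb Q_{N,0}$,

$$
\log\Lambda_N^{\rm c}=\tfrac12\big([\eta,\eta]_N+[\zeta,\zeta]_N\big)-\tfrac12\operatorname{tr}(u^2)+o_{\mathbb P}(1). \tag{16}
$$

The form in (16) has symbol $I_2/2$ and limiting variance $\operatorname{tr}(u^2)$. So $\Lambda_N^{\rm c}$ converges in law to a positive variable of mean one. It follows that $(\Lambda_N^{\rm c})$ is uniformly integrable and that the two sequences of laws of the sampled data are mutually contiguous.

Split the form in (16) as $S_N+R_N$, where $S_N=c_m^{-1}\sum_jq_j[U,U_{\cdot+j}]_N$. The symbols of $S_N$ and $R_N$ are $\frac12p\,\hat U\hat U^*$ and $\frac12(I_2-p\,\hat U\hat U^*)$. By Lemma 4.4 they are orthogonal, and the second belongs to $\mathcal I$. The limiting variances are thus

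$$
v_S=\operatorname{tr}(u^2)/c_m=w^\top\mathbf Cw/c_m,\qquad v_R=\operatorname{tr}(u^2)-v_S .
$$

By (14) and (15), $S_N=w^\top\Delta_N+o_{\mathbb P}(1)$.

The likelihood ratio of the transcript in the frozen model is $\Lambda_N=\mathbb E(\Lambda_N^{\rm c}\mid\Pi_N^+)$, which is also uniformly integrable. Take any subsequence along which $(\Lambda_N,w^\top\Delta_N,R_N)$ converges in law, and call the limit $(\Lambda,S,R)$. Proposition 4.6, applied to $\Pi_N^+$, shows that $R\sim\mathcal N(0,v_R)$ is independent of $(\Lambda,S)$.

For every bounded continuous $g$,

$$
\mathbb E\big[g(\Lambda_N,w^\top\Delta_N)\,\Lambda_N\big]=\mathbb E\big[g(\Lambda_N,w^\top\Delta_N)\,\Lambda_N^{\rm c}\big].
$$

Uniform integrability allows us to pass to the limit:

$$
\mathbb E[g(\Lambda,S)\,\Lambda]=\mathbb E\big[g(\Lambda,S)\,e^{S-v_S/2}e^{R-v_R/2}\big]=\mathbb E\big[g(\Lambda,S)\,e^{S-v_S/2}\big].
$$

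Hence $\Lambda=e^{S-v_S/2}$ almost surely. The triple is tight and the subsequence was arbitrary, so

$$
\log\Lambda_N=w^\top\Delta_N-v_S/2+o_{\mathbb P}(1).
$$

It remains to return to the original model. Restrict all laws to $\Pi_N^+$. By Lemma 4.1, $d\mathbb Q_{N,0}/d\mathbb P_{N,0}\to1$ in $\mathbb P_{N,0}$-probability, and $d\mathbb P_{N,w}/d\mathbb Q_{N,w}\to1$ in $\mathbb Q_{N,w}$-probability. By contiguity, the second convergence also holds under $\mathbb Q_{N,0}$. By Lemma 4.1, this convergence and the expansion of $\log\Lambda_N$ both hold under $\mathbb P_{N,0}$. Multiplying the three likelihood ratios proves the theorem. ∎

**Proof of Corollary 3.3.** By (16) and Lemma 4.1, the laws of the sampled data and the seed under $\mathbb P_{N,w}$ are contiguous to those under $\mathbb P_{N,0}$. The remainder in Definition 2.1 is therefore negligible under every $\mathbb P_{N,w}$. We may thus replace $\tilde\sigma_N$ by $\psi_N(\Pi_N)$, which is a function of $\Pi_N^+$.

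Consider any locally asymptotically normal sequence of experiments with nonsingular information $\mathbf J$. The limit law of a regular estimator has $\mathcal N(0,\mathbf J^{-1})$ as a convolution factor. Moreover, the local minimax risk of any estimator, defined as in (ii), is at least $\int\ell\,d\mathcal N(0,\mathbf J^{-1})$ (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5). By Theorem 3.2, these results apply to $\Pi_N^+$ with $\mathbf J=\mathbf C/c_m$. ∎

**Proof of Theorem 3.4.** We read part of the data through the classical device of subtractive dithering. Fix $m'>m$ and $\lambda,\delta\in(0,1]$. Put $n=\lfloor\lambda(N-1)\rfloor$ and $q'=q^{(m')}$.

The seed consists of independent vectors $e_1,\dots,e_n$, uniform on $[-\delta/2,\delta/2]^d$. Let $\tilde Z_k$ be the point of $e_k+\delta\mathbb Z^d$ nearest to $Z_k$. Given the path, the errors $\nu_k=\tilde Z_k-Z_k$ are independent and uniform on the same cube. They are therefore independent of the path.

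Coordinate $\alpha$ of $\tilde Z_k$ is found with at most $|(Z_k)_\alpha|/\delta+3$ three-point queries, by testing the cell boundaries outward from zero. By (5), (7) and the law of large numbers, the total is at most $C_1\lambda N/\delta$ with probability tending to one. Here $C_1$ depends only on $d$ and $\Theta$. If this number is exceeded, we stop and return a default value. Otherwise we return the half-vectorization of

$$
\tilde\Gamma_N=\frac1N\Big(\sum_{k\le n}q_0'Z_kZ_k^\top+\sum_{\substack{k,l\le n\\k\ne l}}q'_{k-l}\tilde Z_k\tilde Z_l^\top+\sum_{n<k,l<N}q_{k-l}Z_kZ_l^\top\Big).
$$

The entries of the first and third sums are $m$-point sums. Their contribution is determined to accuracy $1/N$, with probability tending to one, by $O(\log N)$ further queries.

Work under $\mathbb Q_{\sigma_N}$, and consider $\sqrt N\operatorname{tr}\big(u\,\Sigma_N^{-1}(\tilde\Gamma_N-\Gamma_N)\Sigma_N^{-1}\big)$. The drift terms that do not involve $\nu$ vanish as in the proof of Theorem 3.1. The products of the drift with $\nu$ are centered given the path and have conditional variance $O_{\mathbb P}(h)$, so they vanish too.

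Three terms remain. The first two are the centered quadratic forms in $U$ over $k,l\le n$ and over $k,l>n$. They are asymptotically uncorrelated, with limiting variances $\lambda c_{m'}\operatorname{tr}(u^2)$ and $(1-\lambda)c_m\operatorname{tr}(u^2)$. With $\tilde\nu_k=\Sigma_N^{-1}\nu_k$, the third is

$$
\frac1{\sqrt N}\sum_{\substack{k,l\le n\\k\ne l}}q'_{k-l}\big(2U_k^\top u\tilde\nu_l+\tilde\nu_k^\top u\tilde\nu_l\big).
$$

It is centered given the path, and hence uncorrelated with the first two. Its variance converges to a limit that does not depend on the sequence $\sigma_N$. This limit is at most $C_2\lambda\delta^2\operatorname{tr}(u^2)$, where $C_2$ depends only on $m'$, $d$ and $\Theta$.

All summands have finite range of dependence and bounded fourth moments. The central limit theorem and (14) give a centered normal limit with

$$
\mathbf V\preceq\big\{(1-\lambda)c_m+\lambda(c_{m'}+C_2\delta^2)\big\}\,\mathbf C^{-1}.
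$$

Lemma 4.1 transfers this limit to $\mathbb P_{\sigma_N}$.

For (i), take $m'=m+1$. Choose $\delta$ with $c_{m+1}+C_2\delta^2<c_m$, and then $\lambda$ with $C_1\lambda/\delta<\epsilon$. For (ii), take $m=3$ and $\lambda=1$. Choose $m'$ with $c_{m'}<c$, and then $\delta$ with $c_{m'}+C_2\delta^2\le c$. ∎
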